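# Lower Bounds for Task Allocation with a Zero Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task allocation algorithm of Billionnet, Costa, and Sutter performs well because the Lagrangean duality gap is usually zero, and because the dual solution usually leaves at most two candidate processors to each task. This paper studies what can be obtained from the first property alone. For every ε > 0 and a sufficiently large fixed number of processors, it is NP-hard to find an assignment within a ratio 3/2 − ε of the optimum, even when the gap is exactly zero and an optimum dual solution is supplied. With five processors and at most three candidates per task, the ratio 25/24 − ε is NP-hard. Under the Rich 2-to-1 Games Conjecture with perfect completeness, 3/2 − ε can be replaced by 2 − ε. This last bound is best possible, since the ratio 2 can be achieved on all instances.

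Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.1 [**Discrete Mathematics**]: Combinatorics

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Duality gap, hardness of approximation, Lagrangean relaxation, task allocation, uniform metric labeling

## 1. *Introduction*

Billionnet, Costa, and Sutter [2] assign communicating tasks to heterogeneous processors by means of a Lagrangean lower bound. Their dual solution leaves to each task $t$ a set $N_t$ of candidate processors. When all these sets have at most two elements, a linear-time test decides whether some assignment attains the bound, and finds one if so. In their experiments the gap was often zero and larger sets were rare. It is natural to ask whether a zero gap is by itself enough to find an optimum assignment, or at least a good one.

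The problem has since been studied under the name of uniform metric labeling. The closest results are the following:

a) Kleinberg and Tardos [10] find in polynomial time an assignment whose cost is at most twice the optimum dual value.

b) The problem contains the multiterminal cut problem, so some ratio greater than 1 is NP-hard [7]. The much stronger bounds of Chuzhoy and Naor [6] require communication costs that depend on the pair of processors.

c) Manokaran, Naor, Raghavendra, and Schwartz [13] convert duality gaps into hardness under the Unique Games Conjecture, which gives the ratio 2 − ε on general instances. Their reduction starts from games that are only nearly satisfiable, and it does not provide instances with a zero gap.

d) Instances whose optimum is sufficiently stable under perturbation have a zero gap and are solved by the relaxation [11].

We prove hardness at a gap of exactly zero, which is a question of gap location in the sense of Petrank [14]. We know of no earlier inapproximability bound under this promise.

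In Section 2, we define the problem and its dual solutions. In Section 3, we obtain the ratios 3/2 − ε and 25/24 − ε without any conjecture. In Section 4, we prove an inequality on random pairings. In Section 5, we use it to obtain the ratio 2 − ε under a conjecture of Braverman, Khot, and Minzer [4].

## 2. *Problem Definition and Dual Solutions*

We write $[m]=\{1,\dots,m\}$ for the set of processors. Let

- $q_{tp}\ge0$ be the cost of executing task $t$ on processor $p$;
- $c_{ts}=c_{st}\ge0$ be the cost paid when tasks $t$ and $s$ are on different processors.

The cost of an assignment $\sigma$ is

$$\sum_t q_{t\sigma(t)}+\sum_{\{t,s\}:\ \sigma(t)\ne\sigma(s)}c_{ts},$$

and OPT denotes its minimum. A *dual solution* is a pair $(u,y)$ such that, for all $t,s,p$,

$$y^p_{ts}=-y^p_{st},\qquad |y^p_{ts}|\le c_{ts}/2, \tag{2.1}$$

$$u_t\le q_{tp}+\sum_s y^p_{ts}. \tag{2.2}$$

Its value is $L=\sum_tu_t$. This is Program (3.2) of [2], whose variables $(\pi,\phi)$ are related to ours by

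$$y^p_{ts}=\frac{c_{ts}}2-\phi^p_{ts},\qquad u_t=-\pi_t+\frac12\sum_{s<t}c_{ts}-\frac12\sum_{s>t}c_{ts}.$$

We need only one property of the candidate sets of [2]: if $p\in N_t$, then (2.2) is an equality.

Suppose that a probability vector $x_t$ on $[m]$ is given for each task. Multiplying (2.2) by $x_{tp}$ and summing, we get

$$L\le\sum_{t,p}q_{tp}x_{tp}+\frac12\sum_{\{t,s\}}c_{ts}\sum_p|x_{tp}-x_{sp}|. \tag{2.3}$$

In particular, $L\le\mathrm{OPT}$. The right-hand side is the objective of the relaxation in [10]. By linear programming duality, its minimum is the optimum dual value.

For $\rho>1$, we consider the following problem.

**Gap($\rho$).** Given an instance and a dual solution of value $L$, distinguish the case $\mathrm{OPT}=L$ from the case $\mathrm{OPT}\ge\rho L$.

In the first case the duality gap is zero and the given dual solution is optimum. Therefore, a polynomial-time algorithm with ratio smaller than $\rho$ on such inputs would solve Gap($\rho$).

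All our instances are *list instances*. Each task has a nonempty list $\Lambda_t\subseteq[m]$. We put $q_{tp}=0$ for $p\in\Lambda_t$ and $q_{tp}=2C$ otherwise, where $C>0$ is the sum of all communication costs. Every optimum assignment then respects the lists.

LEMMA 2.1. *In a list instance, let $y$ satisfy* (2.1). *Suppose that, for each $t$, the sum $\sum_sy^p_{ts}$ has the same value $u_t$ for all $p\in\Lambda_t$. Then $(u,y)$ is a dual solution, and $N_t\subseteq\Lambda_t$.*

PROOF. For $p\in\Lambda_t$, (2.2) is an equality. For $p\notin\Lambda_t$, its left-hand side is at most $C/2$ and its right-hand side is at least $3C/2$. □

*Example.* Take four processors $a_1,a_2,b_1,b_2$ and a cycle of four tasks $v,t,w,t'$ with unit communication costs. Let

$$\Lambda_v=\{a_1,a_2\},\quad\Lambda_t=\{a_2,b_1\},\quad\Lambda_w=\{b_1,b_2\},\quad\Lambda_{t'}=\{a_1,b_2\}.$$

If $v$ is on $a_i$ and $w$ is on $b_j$, the best completion costs 2 when $i=j$ and 3 otherwise.

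## 3. *Lower Bounds from Paths*

A *path instance* is a list instance of the following form. The processors are divided into two sets $A$ and $B$. There are left tasks, with list $A$, and right tasks, with list $B$. The communication graph is a union of $K$ paths of length at least two, each joining a left task to a right task. The inner tasks of a path belong to no other path. All edges have cost 1.

LEMMA 3.1. *A path instance has a dual solution of value $K$ with $N_t\subseteq\Lambda_t$ for all $t$.*

PROOF. Orient each path from left to right. On an arc $(t,s)$, put $y^p_{ts}=1/2$ for $p\in A$ and $y^p_{ts}=-1/2$ for $p\in B$. Lemma 2.1 applies, with $u_t=0$ at inner tasks and $u_t$ equal to half the degree at the other tasks. Each path contributes 1 to $L$. □

An assignment that respects the lists cuts every path. Hence it has cost $K$ if and only if it cuts every path exactly once.

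A *projection game* consists of a bipartite multigraph $(V,W,E)$, two alphabets $A$ and $B$, and a map $\psi_e:A\to B$ for each edge. A labeling chooses $a_v\in A$ for each $v\in V$ and $b_w\in B$ for each $w\in W$. It satisfies $e=(v,w)$ if $\psi_e(a_v)=b_w$. The *value* of the game is the largest fraction of edges satisfied by a labeling. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish value 1 from value at most $\delta$ [1, 15]. Such games are also a starting point in [6].

THEOREM 3.2. *For every $\varepsilon\in(0,1/2)$, there exists $m$ such that* Gap$(3/2-\varepsilon)$ *is NP-hard with $m$ processors and unit communication costs.*

PROOF. Take a projection game with $\delta=2\varepsilon$. We may suppose that $B=[R]$ with $R\ge2$, and that $A$ is disjoint from $B$. The processors are $A\cup B$, the left tasks are $V$, and the right tasks are $W$.

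For each edge $e=(v,w)$, create two paths $v=t_0,t_1,\dots,t_R=w$ and $v=t'_0,t'_1,\dots,t'_R=w$, with lists

$$\Lambda_{t_i}=\{a\in A:\psi_e(a)>i\}\cup\{b\in B:b\le i\},$$

$$\Lambda_{t'_i}=\{a\in A:\psi_e(a)\le R-i\}\cup\{b\in B:b>R-i\}.$$

Lemma 3.1 gives a dual solution of value $L=2|E|$.

Let $v$ be on $a$ and $w$ on $b$. The first path can be completed with a single cut, between $t_{i-1}$ and $t_i$, if and only if $\psi_e(a)\ge i\ge b$. Such an $i$ exists if and only if $\psi_e(a)\ge b$. Similarly, the second path can be completed with a single cut if and only if $\psi_e(a)\le b$.

Thus the two paths can be completed at cost 2 if $e$ is satisfied, and they cost at least 3 otherwise. If the game has value 1, then $\mathrm{OPT}=L$. If it has value at most $\delta$, then $\mathrm{OPT}\ge(3-\delta)|E|=(3/2-\varepsilon)L$. □

*Example (continued).* The cycle of Section 2 is this construction for a single edge, with $R=2$ and $\psi(a_i)=b_i$. The dual solution has $u_v=u_w=1$, and the gap is zero.

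We now show that the condition $|N_t|\le2$ of [2] cannot be relaxed even by one unit.

THEOREM 3.3. *For every $\varepsilon\in(0,1/24)$,* Gap$(25/24-\varepsilon)$ *is NP-hard with five processors and $|N_t|\le3$ for all $t$.*

PROOF. For formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $7/8+3\varepsilon$ of the clauses can be satisfied [9].

Let $A=\{1,2,3\}$ and $B=\{\text{true},\text{false}\}$. The clauses are the left tasks and the variables are the right tasks. Join each clause to the variable of its $j$th literal through one inner task. The list of this task consists of $A\setminus\{j\}$ and of the truth value that satisfies the literal. With $n$ clauses, Lemma 3.1 gives $L=3n$ and $|N_t|\le3$.

The $j$th path of a clause needs a second cut exactly when the clause is on processor $j$ and its $j$th literal is false. So $\mathrm{OPT}-L$ is the least number of unsatisfied clauses. This number is either 0 or at least $(1/8-3\varepsilon)n=(1/24-\varepsilon)L$. □

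## 4. *Selection in a Random Pairing*

A *pairing* of a set of points is a partition of it into pairs. An *item* is a pair together with a name in $[m]$. A *named pairing* is a set of items whose pairs form a pairing. In this section names may repeat, so the names in a uniform named pairing are independent.

A *selector* is a randomized rule that chooses one item from each named pairing $X$ of $[2R]$. Let $f_\iota(X)$ be the probability that it chooses the item $\iota$.

For an integer $k\ge3$, consider the following experiment:

1. Draw $X$ uniformly.
2. Delete each item independently with probability $1/k$, and let $Z$ be the set of remaining items.
3. Complete $Z$ to $X'$ by a uniform named pairing of the freed points.

Given $Z$, the named pairings $X$ and $X'$ are independent and have the same law. Put $\omega_\iota(Z)=\mathbb E[f_\iota(X)\mid Z]$ and

$$D_k=1-\mathbb E\sum_{\iota\in Z}\omega_\iota(Z)^2.$$

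If the selector is run independently on $X$ and $X'$, then $1-D_k$ is the probability that both runs choose the same item of $Z$.

*Example.* The selector that chooses the item covering a fixed point has $kD_k=1$. The selector that chooses the smallest name, as in min-wise hashing [5], has $kD_k$ close to 2 when $1\ll k\ll R\ll m$. It changes its choice when its item is deleted, and also when a smaller name appears.

We shall prove that a selector can do appreciably better than 2, on average over suitable values of $k$, only by favoring a bounded set of points. Random pairings also serve as samplers in [3, 4]. The first lemma gives the form of this property that we need.

LEMMA 4.1. *Let $r,r'\ge1$. Let $M$ be a uniform pairing of $2(r+r')$ points, and let $U$ be the union of $r$ of its pairs, chosen uniformly. For every real function $f$ of $M$,*

$$\operatorname{Var}\big(\mathbb E[f\mid U]\big)\le\frac5{\min(r,r')}\operatorname{Var}f.$$

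PROOF. Consider the Markov operator that goes from a set $U_0$ to a pairing $M$ drawn given $U=U_0$, and then to a set $U'$ drawn given $M$. The two conditional expectations are adjoint. It is therefore enough to bound by $5/\min(r,r')$ the eigenvalues of this operator on functions of mean zero.

The operator commutes with the permutations of the points. We use the standard decomposition of functions on subsets of a fixed size (see [8]). For $0\le j\le2\min(r,r')$, such an operator acts as a scalar $\lambda_j$ on the span of the functions

$$g(U)=\prod_{i=1}^j\big(\mathbf 1[a_i\in U]-\mathbf 1[b_i\in U]\big),$$

where the $2j$ points are distinct. These spans generate all functions, and $j=0$ gives the constants.

Let $j\ge1$, and choose $U_0$ containing every $a_i$ and no $b_i$. Then $\lambda_j=\mathbb E\,g(U')$. Suppose that $M$ pairs neither $a_1$ nor $b_1$ with another of the $2j$ points. Exchanging the roles of their two pairs changes the sign of $g$, so $\mathbb E[g(U')\mid M]=0$. The remaining pairings have probability at most

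$$\frac{j-1}{2r-1}+\frac{j-1}{2r'-1}\le\frac{2(j-1)}{\min(r,r')}.$$

For any $M$, link the pair containing $a_i$ to the pair containing $b_i$, for each $i$. These $j$ links form a bipartite multigraph of maximum degree at most two, so it has at least $j/2$ disjoint links. If $g(U')\neq0$, each of them has exactly one end in $U'$.

Expose these disjoint links in turn. When $n\ge4$ pairs remain unexposed, the next link has this property with probability at most $n/(2(n-1))\le2/3$. This applies to all links except possibly the last. Hence

$$|\lambda_j|\le\frac{2(j-1)(2/3)^{j/2-1}}{\min(r,r')}\le\frac5{\min(r,r')}.\qquad\square$$

The next lemma says that a very rare event is almost always destroyed by redrawing a suitable one of $k$ random parts of the pairing.

LEMMA 4.2. *Let $R$ be sufficiently large in terms of $k$ alone. Let $Y$ be a uniform named pairing of $2R-2$ points, whose items receive independent uniform colors in $[k]$. Let $f(Y)\in[0,1]$ have mean $d\le k^{-3k}$. For $i\in[k]$, let $f^i$ be the mean of $f$ over the named pairings that contain all items of $Y$ whose color is not $i$. Then*

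$$\mathbb E\Big[f(Y)\,\mathbf 1\big[f^i\ge1/k\text{ for all }i\big]\Big]\le\frac{3d}k.$$

PROOF. Let $r_i$ be the number of items of color $i$, and let $U_i$ be the set of points that they cover. The numbers $r_i$ are independent of $Y$. For large $R$, they are all at least $R/(2k)$ with probability at least $1-1/k$. The other outcomes contribute at most $d/k$. From now on, we fix numbers $r_i\ge R/(2k)$.

Put $\mu_i=\mathbb E[f\mid U_1,\dots,U_i]$ and $\mu=\mu_k=\mu_{k-1}$. For $i<k$, condition on $U_1,\dots,U_{i-1}$, and let $M$ be the pairing of the remaining points. The conditional mean of $f$ given $M$ lies in $[0,1]$ and has mean $\mu_{i-1}$. Its variance is therefore at most $\mu_{i-1}$. Given $M$, the set $U_i$ is a uniform union of $r_i$ pairs, independent of the rest of $Y$. So Lemma 4.1 gives

$$\mathbb E(\mu_i-\mu_{i-1})^2\le10kd/R.$$

These increments are orthogonal. Hence, for large $R$,

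$$\mathbb E\mu^2\le d\,(d+10k^2/R)\le d\,k^{-2k-1}.$$

*Case* 1. $\mu>k^{-2k}$. These outcomes contribute at most

$$\mathbb E\big[\mu\,\mathbf 1[\mu>k^{-2k}]\big]\le k^{2k}\,\mathbb E\mu^2\le d/k.$$

*Case* 2. $\mu\le k^{-2k}$. Given $U_1,\dots,U_k$, the named pairing $Y$ is uniform on a product of $k$ finite sets. The event $E_i=\{f^i\ge1/k\}$ does not depend on the $i$th coordinate. By Markov's inequality, it has probability at most $k\mu$. For such events, the inequality of Loomis and Whitney [12] states that $\Pr[\bigcap_iE_i]^{k-1}\le\prod_i\Pr[E_i]$. Thus

$$\Pr\Big[\bigcap_iE_i\Big]\le\mu\,(k^k\mu)^{1/(k-1)}\le\mu/k.$$

Since $f\le1$, these outcomes also contribute at most $d/k$. □

Now fix a selector and a number $\gamma$ with $0<\gamma\le k^{-2}$. Let $J$ be the set of points that are covered by the selected item with probability at least $\gamma$, when $X$ is uniform. Then $|J|\le2/\gamma$.

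The *density* of an item is $d_\iota=\mathbb E[f_\iota(X)\mid\iota\in X]$. We call an item

- *dense* if $d_\iota\ge k^{-1/4}$ and its pair does not meet $J$;
- *sparse* if $d_\iota\le k^{-3k}$.

Let $\beta(Z)$ be the sum of $\omega_\iota(Z)$ over the dense items $\iota\notin Z$.

LEMMA 4.3. *If $R\ge k^2$, then $\mathbb E\beta^2\le5k^{-3/2}$.*

PROOF. Put $n=2R$. For a pair $e$, let $g_e$ be the probability that $X$ contains a dense item with pair $e$. A dense item is selected with probability at least $k^{-1/4}$ when it is present. Therefore, for every point $a$,

$$g_e\le\frac1{n-1},\qquad\sum_eg_e\le k^{1/4},\qquad\sum_{e\ni a}g_e\le\gamma k^{1/4}.$$

Let $F$ be the set of freed points. If $F$ is empty, then $\beta=0$. Otherwise put $\tau=|F|/n$ and $\kappa=(|F|-1)/(n-1)$. Since $\beta(Z)$ is at most the expected number of dense items in $X\setminus Z$ given $Z$,

$$\beta(Z)\le\kappa^{-1}\sum_{e\subseteq F}g_e.$$

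Given its size, $F$ is uniform. It contains two, three, or four given points with probability at most $\tau\kappa$, $\tau\kappa^2$, or $\tau^2\kappa^2$, respectively. We expand the square and separate equal, intersecting, and disjoint pairs. Using $\tau/(\kappa(n-1))\le1/R$, we get

$$\mathbb E\big[\beta^2\bigm||F|\big]\le\frac{k^{1/4}}R+2\gamma k^{1/2}+\tau^2k^{1/2}.$$

Finally, $R\tau$ is binomial with parameters $R$ and $1/k$, so $\mathbb E\tau^2\le2/k^2$. The three terms have total mean at most $5k^{-3/2}$. □

LEMMA 4.4. *Let $P$ and $P'$ be the probabilities that the selected item is dense and sparse, respectively. If $R$ is sufficiently large in terms of $k$, then*

$$kD_k\ge1+P+P'-10k^{-1/4}.$$

PROOF. Put

$$\alpha(Z)=\sum_{\iota\notin Z}\omega_\iota(Z),\qquad\chi(Z)=\sum_{\iota\in Z:\ \omega_\iota(Z)<1/k}\omega_\iota(Z).$$

The selected item is deleted with probability $1/k$, whatever it is. Hence $\mathbb E\alpha=1/k$ and $\mathbb E\beta=P/k$. Moreover,

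$$D_k=\mathbb E\Big[\alpha+\sum_{\iota\in Z}\omega_\iota(1-\omega_\iota)\Big]. \tag{4.1}$$

If $\mathbb E\chi\ge4/k$, then (4.1) gives $D_k\ge(1-1/k)\,\mathbb E\chi\ge2/k$, which is enough. So suppose that $\mathbb E\chi<4/k$.

Every $\iota\in Z$ satisfies $1-\omega_\iota\ge\beta$. Those counted in $\chi$ also satisfy $1-\omega_\iota\ge1-1/k$. Therefore

$$\sum_{\iota\in Z}\omega_\iota(1-\omega_\iota)\ge\beta\,(1-\alpha-\chi)+(1-1/k)\,\chi. \tag{4.2}$$

Since $\alpha+\chi\le1$, we have $\mathbb E(\alpha+\chi)^2\le5/k$. Lemma 4.3 and the Cauchy–Schwarz inequality give

$$\mathbb E[\beta(\alpha+\chi)]\le5k^{-5/4}. \tag{4.3}$$

It remains to bound $\mathbb E\chi$ from below. This is the probability that the item $\iota$ selected from $X$ belongs to $Z$ and has $\omega_\iota(Z)<1/k$. We may generate $Z$ by coloring the items independently with $k$ colors and deleting one uniformly chosen color.

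Fix a sparse item $\iota$ with $d_\iota>0$. Condition on $\iota\in X$, and apply Lemma 4.2 to $Y=X\setminus\{\iota\}$ and $f(Y)=f_\iota(X)$. Given that $\iota$ is selected, some color $i$ has $f^i<1/k$ with probability at least $1-3/k$.

Take the first such color. It is the deleted color with probability $1/k$. Independently, it differs from the color of $\iota$ with probability $1-1/k$. When both events occur, $\iota\in Z$ and $\omega_\iota(Z)=f^i<1/k$. Summing over the sparse items, we obtain

$$(1-1/k)\,\mathbb E\chi\ge\frac{P'}k\Big(1-\frac3k\Big)\Big(1-\frac1k\Big)^2\ge\frac{P'-5/k}k. \tag{4.4}$$

By (4.1)–(4.4), $kD_k\ge1+P+P'-5/k-5k^{-1/4}$. □

Items of intermediate density are handled by using several values of $k$.

PROPOSITION 4.5. *For $\varepsilon\in(0,1)$, put*

$$\ell=\lceil2/\varepsilon\rceil,\qquad k_1=\lceil(20/\varepsilon)^4\rceil,\qquad k_{j+1}=k_j^{12k_j},\qquad\gamma=k_\ell^{-2}.$$

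*There exists $R_0$, depending only on $\varepsilon$, with the following property. For all $R\ge R_0$, all $m$, and every selector, there is a set $J$ of at most $2/\gamma$ points such that*

$$\frac1\ell\sum_{j=1}^\ell k_jD_{k_j}\ge2-\theta-\varepsilon,$$

*where $\theta$ is the probability that the selected pair meets $J$.*

PROOF. Define $J$ as above; it is the same set for all $k_j$. Let $Q_j$ be the probability that the density of the selected item lies in the open interval $(k_j^{-3k_j},k_j^{-1/4})$. Lemma 4.4 gives

$$k_jD_{k_j}\ge2-\theta-Q_j-\varepsilon/2.$$

Since $k_{j+1}^{-1/4}=k_j^{-3k_j}$, the intervals are disjoint. Hence the average of the $Q_j$ is at most $1/\ell\le\varepsilon/2$. □

## 5. *The Ratio Two*

A projection game is *2-to-1* if its alphabets are $[2R]$ and $[R]$, and every element of $[R]$ has exactly two preimages under each $\psi_e$. Each edge then defines a pairing of $[2R]$. The game is *rich* if, for every $v\in V$, the pairing defined by a uniform edge at $v$ is uniform among all pairings.

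RICH 2-TO-1 GAMES CONJECTURE, WITH PERFECT COMPLETENESS [3, 4]. *For every $\delta>0$, there exists $R$ such that it is NP-hard to distinguish rich 2-to-1 games with alphabets $[2R]$ and $[R]$ of value 1 from those of value at most $\delta$.*

The weaker statement in which value 1 is replaced by value at least $1-\delta$ is equivalent to the Unique Games Conjecture [4]. We need the statement given above.

THEOREM 5.1. *Assume this conjecture. For every $\rho\in(1,2)$, there exists $m$ such that* Gap($\rho$) *is NP-hard with $m$ processors. This holds even if the given dual solution is optimum in both cases.*

PROOF. Let $\varepsilon=(2-\rho)/4$, and take $\ell,k_j,\gamma,R_0$ from Proposition 4.5. Apply the conjecture with $\delta=\min(\varepsilon\gamma/2,\,1/R_0)$. A random labeling shows that every game has value at least $1/R$, so $R\ge1/\delta\ge R_0$. Choose $m$ so that $\xi=2R^2/m$ is at most $\varepsilon/k_\ell$.

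*Construction.* The tasks are the couples $(w,h)$, where $w\in W$ and $h:[R]\to[m]$ is injective. The list of $(w,h)$ is the image of $h$.

Let $v\in V$, and let $X$ be a named pairing with distinct names. We *draw a task for* $(v,X)$ as follows. Choose uniformly an edge $e=(v,w)$ among those at $v$ that define the pairing of $X$. Return $(w,h)$, where $h(b)$ is the name of the pair $\psi_e^{-1}(b)$. The list of this task is the set of names of $X$.

For each $j\in[\ell]$, define two random tasks $T$ and $T'$ in three steps:

1. Let $v$ be the left end of a uniform edge.
2. Draw $X,Z,X'$ as in Section 4 with $k=k_j$, but take the names of $X$ and of the new items successively from a uniform sequence of $2R$ *distinct* names.
3. Independently draw $T$ for $(v,X)$ and $T'$ for $(v,X')$.

The law $\Pr_j$ of $(T,T')$ is symmetric, and the law of $T$ does not depend on $j$. For $t\ne s$, put

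$$c_{ts}=\frac2\ell\sum_{j=1}^\ell k_j\Pr\nolimits_j[T=t,\ T'=s].$$

All parameters are constants, so this list instance is computed in polynomial time. An assignment $\sigma$ that respects the lists has cost

$$\frac1\ell\sum_{j=1}^\ell k_j\Pr\nolimits_j[\sigma(T)\ne\sigma(T')]. \tag{5.1}$$

*The dual solution.* Put

$$y^p_{ts}=\frac{c_{ts}}2\big(\mathbf 1[p\in\Lambda_t]-\mathbf 1[p\in\Lambda_s]\big).$$

Let $p\in\Lambda_t$. Given $T=t$, we have $p\notin\Lambda_{T'}$ exactly when the item named $p$ is deleted, and this has probability $1/k_j$. Hence

$$\sum_sy^p_{ts}=\frac1\ell\sum_jk_j\Pr\nolimits_j[T=t,\ p\notin\Lambda_{T'}]=\Pr[T=t].$$

By Lemma 2.1, $u_t=\Pr[T=t]$ gives a dual solution of value $L=1$.

To see that it is optimum, let $x_t$ be uniform on $\Lambda_t$. Then $\frac12\sum_p|x_{Tp}-x_{T'p}|$ is the fraction of deleted items, whose mean is $1/k_j$. So the right-hand side of (2.3) equals 1.

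*Case* 1. The game has value 1. Take a labeling that satisfies all edges, and put $\sigma(w,h)=h(b_w)$. Then $\sigma(T)$ and $\sigma(T')$ are the names of the items that cover $a_v$ in $X$ and in $X'$. They differ exactly when the first of these items is deleted. By (5.1), the cost of $\sigma$ is 1. Thus $\mathrm{OPT}=L$.

*Case* 2. The game has value at most $\delta$. Suppose that an optimum assignment $\sigma$ has cost less than $\rho=2-4\varepsilon$.

For each $v$, we define a selector. If $X$ has distinct names, draw a task $t$ for $(v,X)$ and select the item named $\sigma(t)$. Otherwise select any item. Let $D^v_k$, $J_v$, and $\theta_v$ be the quantities of Proposition 4.5 for this selector.

In the experiment defining $T$ and $T'$, we have $\sigma(T)=\sigma(T')$ exactly when the same item of $Z$ is selected twice. This experiment is that of Section 4, conditioned on $2R$ independent names being distinct. The condition fails with probability at most $\xi$, so the two laws differ by at most $\xi$ on every event. By (5.1) and Proposition 4.5, the cost of $\sigma$ is at least

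$$\mathbb E_v\Big[\frac1\ell\sum_jk_j\big(D^v_{k_j}-\xi\big)\Big]\ge2-\mathbb E_v\theta_v-2\varepsilon.$$

It follows that $\mathbb E_v\theta_v>2\varepsilon$.

We now label the game at random, making all choices independently. For each $w$, choose a uniform injective map $h_w$ and put $b_w=h_w^{-1}(\sigma(w,h_w))$. For each $v$, choose $a_v$ uniformly in $J_v$, or arbitrarily if $J_v$ is empty.

Fix $v$ and take a uniform edge $e=(v,w)$ at $v$. By richness, $e$ and $h_w$ define a uniform named pairing $X$ with distinct names. Given $X$, the task $(w,h_w)$ has the law of a task drawn for $(v,X)$. So $\psi_e^{-1}(b_w)$ is distributed as the selected pair, and it meets $J_v$ with probability at least $\theta_v-\xi$. When it does, it contains $a_v$ with probability at least $\gamma/2$.

The expected fraction of satisfied edges is therefore at least

$$\frac\gamma2\big(\mathbb E_v\theta_v-\xi\big)>\frac{\varepsilon\gamma}2\ge\delta,$$

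a contradiction. Hence $\mathrm{OPT}\ge\rho=\rho L$. □

## 6. *Concluding Remarks*

Table I summarizes what can be done when the duality gap is zero and an optimum dual solution is given.

TABLE I. APPROXIMATION RATIOS WITH A ZERO DUALITY GAP

| Instances | Achieved in polynomial time | NP-hard |
|---|---|---|
| At most two candidates per task | 1 [2] | none, unless P = NP |
| Five processors, at most three candidates | 2 [10] | 25/24 − ε |
| Large fixed number of processors | 2 [10] | 3/2 − ε |
| The same, under the conjecture of Section 5 | 2 [10] | 2 − ε |

These bounds apply to every polynomial-time algorithm. They cannot be avoided by a better method for the dual problem, since an optimum dual solution is part of the input. The zero-gap test of [2] thus depends on the small size of the sets $N_t$, and not only on the absence of a gap.

We have not obtained the ratio 2 − ε without the conjecture. On the sole assumption that P ≠ NP, our results place the best ratio for zero-gap instances between 3/2 and 2. The number of processors in Theorem 5.1 is very large, and the best ratio for a given small number of processors also remains to be determined.

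REFERENCES

1. ARORA, S., LUND, C., MOTWANI, R., SUDAN, M., AND SZEGEDY, M. Proof verification and the hardness of approximation problems. *J. ACM 45* (1998), 501–555.
2. BILLIONNET, A., COSTA, M. C., AND SUTTER, A. An efficient algorithm for a task allocation problem. *J. ACM 39* (1992), 502–518.
3. BRAVERMAN, M., KHOT, S., LIFSHITZ, N., AND MINZER, D. An invariance principle for the multi-slice, with applications. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021.
4. BRAVERMAN, M., KHOT, S., AND MINZER, D. On rich 2-to-1 games. In *Proceedings of the 12th Innovations in Theoretical Computer Science Conference*, 2021.5. BRODER, A. Z. On the resemblance and containment of documents. In *Proceedings of Compression and Complexity of Sequences*, 1997, pp. 21–29.
6. CHUZHOY, J., AND NAOR, J. The hardness of metric labeling. *SIAM J. Comput. 36* (2007), 1376–1386.
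7. DAHLHAUS, E., JOHNSON, D. S., PAPADIMITRIOU, C. H., SEYMOUR, P. D., AND YANNAKAKIS, M. The complexity of multiterminal cuts. *SIAM J. Comput. 23* (1994), 864–894.
8. FILMUS, Y. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin. 23*, 1 (2016), P1.23.
9. HÅSTAD, J. Some optimal inapproximability results. *J. ACM 48* (2001), 798–859.
10. KLEINBERG, J., AND TARDOS, É. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM 49* (2002), 616–639.
11. LANG, H., SONTAG, D., AND VIJAYARAGHAVAN, A. Optimality of approximate inference algorithms on stable instances. In *Proceedings of the 21st International Conference on Artificial Intelligence and Statistics*, 2018. arXiv:1711.02195.
12. LOOMIS, L. H., AND WHITNEY, H. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc. 55* (1949), 961–962.
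13. MANOKARAN, R., NAOR, J., RAGHAVENDRA, P., AND SCHWARTZ, R. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *Proceedings of the 40th ACM Symposium on Theory of Computing*, 2008, pp. 11–20.
14. PETRANK, E. The hardness of approximation: Gap location. *Comput. Complexity 4* (1994), 133–157.
15. RAZ, R. A parallel repetition theorem. *SIAM J. Comput. 27* (1998), 763–803.
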